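# Competitive Diffusion with Any Number of Choices: A Dichotomy for ChoiceGAPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Serra, Spezzano and Subrahmanian showed that a ChoiceGAP with two independently diffusing choices always has a strong equilibrium, which can be found efficiently. We determine how far this guarantee extends. We consider ground programs in which only the choice rule derives decision atoms, with any number of choices and any dependencies among them. We identify a single obstruction, an odd cycle in a signed graph that records how utility values propagate. If it is absent, one algorithm finds a state that is both a strong equilibrium and a Nash equilibrium, using polynomially many minimal-model computations. If a set of rule types admits the obstruction, then existence of either kind of equilibrium is NP-hard for programs over those types. For finite sets of rational linear rule types, the criterion becomes a graph test and the algorithm runs in polynomial time. We also show that with $m$ independently diffusing choices, some state puts a fraction $1/(1+\frac12+\dots+\frac1{m-1})$ of the vertices at equilibrium. This fraction is optimal for $m=2$ and $m=3$.

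## 1. Introduction

Elections and markets often have more than two competitors, and the competitors need not spread independently. A friend's purchase of one phone may make a compatible phone of another brand more attractive. To predict the outcome of such a competition, we need to know whether the network has a stable outcome and whether we can compute one.

The ChoiceGAP (cGAP) framework of Serra, Spezzano and Subrahmanian [2014] describes diffusion by annotated rules [Kifer and Subrahmanian 1992] and lets each vertex select one of $m$ choices. Its central positive theorem concerns *vertex independent choice* programs with two choices, called VIC$_2$ programs. These always have a strong equilibrium, found with polynomially many minimal-model computations. The same paper shows that existence is NP-hard for VIC$_3$ programs.

The number of choices, however, does not determine the boundary. Section 2 gives two VIC$_3$ programs that differ only in one annotation function, of which just one has an equilibrium. Section 3 fixes the framework. Programs are ground, and we keep one VIC condition: only the choice rule derives decision atoms. We drop both independence and the restriction to two choices.

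Section 4 defines *links* and *odd cycles* and states the main theorem. Section 5 proves its positive half: without an odd cycle, we can find a state that is simultaneously a strong equilibrium and a Nash equilibrium. Section 6 proves the converse: for any set of rule types with an odd cycle, existence can fail and is NP-hard. Thus **one algorithm succeeds for every set of rule types that guarantees an equilibrium**. It runs in polynomial time whenever minimal models can be computed and compared in polynomial time.

Section 7 recovers the VIC$_2$ theorem, gives tractable classes with arbitrarily many choices, and classifies all finite sets of rational linear rule types. Section 8 gives a guarantee for every VIC$_m$ program, including those with no equilibrium.

## 2. A Motivating Example

The following is a variant of the three-choice example of Serra et al. There are three parties and three voters, both numbered modulo 3. The atom $a_k(v)$ holds the utility of party $k$ for voter $v$. The atom $b_k(v)$ has the same value if $v$ chooses $k$, and value 0 otherwise. For each $k$ we have

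$$a_k(k):0.4\leftarrow\qquad\qquad a_k(k+1):f(\mu)\leftarrow b_k(k):\mu .$$

Thus voter $k$ has a home party $k$ and can recommend it to the next voter.

If $f(\mu)=\mu$, then it is an equilibrium for all voters to stay with their home parties. Now let $f(\mu)=0.3+\mu/2$. Party $k$ is worth $0.5$ to voter $k+1$ if voter $k$ stays, and $0.3$ otherwise. Each voter therefore wants to stay exactly when the previous voter leaves, and no equilibrium exists.

The two programs have the same dependency graph. An exact criterion must therefore take the diffused values into account.

## 3. Choice GAPs and Their Equilibria

### 3.1 Syntax

Fix $m\ge2$ and write $[m]=\{1,\dots,m\}$. There are *utility predicates* $a_1,\dots,a_m$, *decision predicates* $b_1,\dots,b_m$, and any number of *auxiliary predicates*.

**Definition 3.1 (Program).** A *program* $\Pi$ on a set $V$ of $n$ vertices consists of the choice rule $b_1(X),\dots,b_m(X)\hookleftarrow a_1(X),\dots,a_m(X)$, finitely many facts $\pi_0(v_0):c$ with $c\in[0,1]$, and finitely many rules

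$$\pi_0(v_0):f(\mu_1,\dots,\mu_r)\leftarrow\pi_1(v_1):\mu_1,\dots,\pi_r(v_r):\mu_r .$$

Here $r\ge1$, the $v_h$ are vertices, and $f:[0,1]^r\to[0,1]$ is nondecreasing. The head predicate $\pi_0$ of a fact or rule is never a decision predicate.

Apart from the last condition, this is a normal form for ground cGAPs. An annotated rule fires for all annotations at or below the current values, so $f$ can be replaced by its nondecreasing envelope. A constant annotation in a body becomes a threshold inside $f$. An edge atom becomes an auxiliary atom of a dummy vertex. We do not assume that $f$ is continuous.

The *dependency graph* has an arc from each body predicate of a rule to its head predicate, and arcs $a_k\to b_k$. A program is VIC$_m$ if this graph has no path from $b_i$ to $a_j$ with $i\ne j$.

**Definition 3.2 (Language).** The *type* of the rule above is $(\pi_0;\pi_1,\dots,\pi_r;f)$. A *language* $\Gamma$ is a set of types. A *$\Gamma$-program* has arbitrary facts and rules whose types lie in $\Gamma$.

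Intuitively, the language lists the diffusion mechanisms, and the network decides where they apply.

### 3.2 Semantics

An interpretation $I$ assigns a value in $[0,1]$ to each atom. It satisfies the rule above if $I(\pi_0(v_0))\ge f(I(\pi_1(v_1)),\dots,I(\pi_r(v_r)))$, and similarly for facts. The models of a set of facts and rules are closed under pointwise infima, so there is a least model, denoted $\mathcal{MM}$. In it, each atom has the largest value offered by a fact or rule with that head, or 0 if there is none.

A *pair* is an element $s=(v,k)$ of $V\times[m]$. We write $\mathrm{ch}(s)=k$, $a(s)=a_k(v)$ and $b(s)=b_k(v)$. A *pattern* is a set $A$ of pairs. We write $A+s$ and $A-s$ for adding and removing a pair.

Let $\Pi_A$ be obtained by replacing the choice rule with the *copy rules* $b(s):\mu\leftarrow a(s):\mu$ for $s\in A$. Put

$$u_A(s)=\mathcal{MM}(\Pi_A)(a(s)),\qquad \hat u_A(s)=u_{A+s}(s).$$

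Both quantities are nondecreasing in $A$. A *state* is a pattern with exactly one pair at each vertex.

**Definition 3.3 (Equilibria).** A state $S$ is a *strong equilibrium* if $u_S(v,k)\ge u_S(v,j)$ for all $(v,k)\in S$ and all $j$. It is a *Nash equilibrium* if $u_S(v,k)\ge u_{S-(v,k)+(v,j)}(v,j)$ for all $(v,k)\in S$ and all $j$. A vertex $v$ with $(v,k)\in S$ is *settled* if $u_S(v,k)\ge\hat u_S(v,j)$ for all $j$.

The first two notions are Definitions 5.3 and 5.4 of Serra et al. The word "strong" does not refer to coalitions. By monotonicity, a settled vertex meets both equilibrium conditions.

## 4. Links and Odd Cycles

**Definition 4.1 (Link).** A tuple $e=(i,x;j,y)$ is a *link* of $\Pi$ if there are a pattern $A$, a pair $s\notin A$ with choice $i$, and a pair $t$ with choice $j$, such that

$$y=\mathcal{MM}(\Pi_A\cup\{b(s):x\})(a(t))>u_A(t).$$

We call $i,x,j,y$ the *source*, *input*, *target* and *output* of $e$. The links of a language $\Gamma$ are the links of all $\Gamma$-programs.

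A link says that adopting $i$ with utility $x$ can raise someone's utility for $j$ to $y$. That person may then take up $j$, or give up another choice worth less than $y$. These two effects give the two kinds of arc.

**Definition 4.2 (Odd cycle).** From a link $(i,x;j,y)$ to a link $(i',x';j',y')$ there is

- a *positive arc* if $i'=j$ and $x'\le y$;
- a *negative arc* if $i'\ne j$ and $x'<y$.

A *walk* is a nonempty sequence of links in which each link has an arc to the next. It is *even* or *odd* according to its number of negative arcs. An *odd cycle* is an odd walk whose first and last links coincide.

**Example 1.** The second program of Section 2 has the links $(k,0.4;k,0.5)$ for $k=1,2,3$. They form a cycle with three negative arcs. □

We can now state the main result.

**Theorem 4.3 (Dichotomy).**

1. *If a program $\Pi$ has no odd cycle, then Algorithm 1 returns a state in which every vertex is settled. This state is both a strong equilibrium and a Nash equilibrium. The algorithm uses $O(m^3n^4)$ minimal-model computations and polynomially many other operations, including comparisons of values.*
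2. *If a language $\Gamma$ has an odd cycle, then some $\Gamma$-program has neither kind of equilibrium. Moreover, for each kind, deciding whether a $\Gamma$-program has an equilibrium is NP-hard.*

*Hence every $\Gamma$-program has a strong equilibrium if and only if $\Gamma$ has no odd cycle. The same holds for Nash equilibria.*

We need two lemmas. Say that $s\in A$ *supports* $t$ in $A$ if $u_{A-s}(t)<u_A(t)$.

**Lemma 4.4.** *If $s$ supports $t$ in $A$, then $(\mathrm{ch}(s),u_A(s);\mathrm{ch}(t),u_A(t))$ is a link.*

*Proof.* Let $x=u_A(s)$, $I=\mathcal{MM}(\Pi_A)$ and $I'=\mathcal{MM}(\Pi_{A-s}\cup\{b(s):x\})$. Since $I(b(s))=x$, we have $I'\le I$. Then $I'(a(s))\le x\le I'(b(s))$, so $I'$ satisfies the copy rule of $s$. Hence $I'=I$, which gives the link. □

**Lemma 4.5.** *If $\Pi$ has no odd cycle and $s,t\in A$ support each other in $A$, then $\mathrm{ch}(s)=\mathrm{ch}(t)$.*

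*Proof.* Suppose the choices differ. By symmetry, assume $\rho:=u_{A-t}(s)\ge u_{A-s}(t)$. Let

$$I=\mathcal{MM}(\Pi_{A-t}\cup\{b(t):\rho\}),\qquad I'=\mathcal{MM}(\Pi_{A-s}\cup\{b(s):\rho\}).$$

If $I(a(s))>\rho$, we obtain a link whose source and target differ and whose output exceeds its input. Such a link has a negative arc to itself, which is an odd cycle. So $I(a(s))\le\rho$, and likewise $I'(a(t))\le\rho$.

The interpretation $\min(I,I')$ is a model of $\Pi_{A-s-t}$. It satisfies the copy rule of $s$, because $I(b(s))\ge I(a(s))$ and $I'(b(s))\ge\rho\ge I(a(s))$. In the same way it satisfies the copy rule of $t$. It is therefore a model of $\Pi_A$, so $u_A(s)\le\rho=u_{A-t}(s)$. This contradicts the assumption that $t$ supports $s$. □

## 5. Computing an Equilibrium

A program may have infinitely many links, and our algorithm never constructs them. It repeatedly commits a group of vertices to a common choice, after checking that later commitments cannot give them a reason to switch.

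### 5.1 The Algorithm

A *partial state* $F$ is a pattern with at most one pair at each vertex. A vertex with no pair in $F$ is *undecided*. For every vertex $v$, let

$$\beta_F(v)=\max_k\hat u_F(v,k).$$

**Definition 5.1 (Closure and safety).** A pattern $N\supseteq F$ is *closed for $F$* if $\hat u_N(v,k)<\beta_F(v)$ whenever $v$ is undecided and $(v,k)\notin N$. The *closure* $\mathrm{cl}(F)$ is obtained by starting from $N=F$ and adding violating pairs until none remains. A vertex $v$ with $(v,k)\in F$ is *safe in $F$* if $u_F(v,k)\ge\hat u_{\mathrm{cl}(F)}(v,j)$ for all $j\ne k$.

By monotonicity, $\mathrm{cl}(F)$ is contained in every pattern closed for $F$. Since $\beta_F$ is nondecreasing in $F$, partial states $F,F'$ satisfy the following.

$$\text{If }F\subseteq F'\subseteq N\text{ and }N\text{ is closed for }F,\text{ then }N\text{ is closed for }F'. \tag{1}$$

**Algorithm 1.** Finding a state in which every vertex is settled.

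```
1  F ← ∅
2  while some vertex is undecided do
3      for each choice p do
4          P[p] ← { v : (v,p) ∈ cl(F) \ F }
5          while some v ∈ P[p] is not safe in F ∪ (P[p] × {p}) do
6              remove v from P[p]
7      if every P[p] is empty then fail
8      pick p with P[p] ≠ ∅ and set F ← F ∪ (P[p] × {p})
9  return F
```

Vertices are safe when line 8 decides them. They stay safe, because $F$ grows while, by (1), $\mathrm{cl}(F)$ shrinks. At line 9 we have $\mathrm{cl}(F)=F$, so every vertex is settled.

The algorithm computes $O(mn^2)$ closures, each with $O(m^2n^2)$ minimal-model computations. It remains to show that it does not fail.

### 5.2 Why the Algorithm Does Not Fail

Fix a partial state $F$ with an undecided vertex. Let $M=\mathrm{cl}(F)$, and call the pairs of $M\setminus F$ *open*. For undecided $v$, the construction of $M$ gives

$$(v,k)\text{ is open}\iff\hat u_M(v,k)\ge\beta_F(v). \tag{2}$$

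In particular, each undecided vertex has an open pair.

A *certificate* is a triple $(p,P,N)$ such that $P\times\{p\}$ is a nonempty set of open pairs and, with $F'=F\cup(P\times\{p\})$:

- $N$ contains every open pair with choice $p$;
- $N$ is closed for $F'$;
- $u_{F'}(v,p)\ge\hat u_N(v,j)$ for all $v\in P$ and $j\ne p$.

A certificate prevents failure. Initially $P\subseteq P[p]$. As long as this holds, (1) shows that the closure tested on line 5 lies inside $N$. The vertices of $P$ are then safe, so none is ever removed.

Call a nonempty set $B$ of open pairs with a common choice $k$ *winning* if

$$u_{F\cup B}(v,k)\ge\hat u_M(v,j)\qquad\text{for all }(v,k)\in B,\ j\ne k.$$

By (1), a winning set yields a certificate with $N=M$.

**Lemma 5.2.** *If $\Pi$ has no odd cycle, then a certificate exists.*

*Proof.* We may assume that there is no winning set. Call a link *local* if Lemma 4.4 produces it from two open pairs in a pattern $A$ with $F\subseteq A\subseteq M$. There are finitely many local links, and all walks below consist of local links.

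Let $\theta$ be the maximum of $u_M(t)$ over open pairs $t$. All inputs and outputs of local links are at most $\theta$. By (2), we also have $\hat u_M(v,j)\le\theta$ for all undecided $v$ and all $j$.

**Step 1: a link that reaches the top value.** Let $J$ be the set of choices $j$ for which some walk begins at a link with input below $\theta$ and ends at a link with target $j$ and output $\theta$. We show that

$$\text{every open }t\text{ with }u_M(t)=\theta\text{ has }\mathrm{ch}(t)\in J. \tag{3}$$

If not, take an inclusion-minimal set $B$ of open pairs that contains some $t$ with $\mathrm{ch}(t)\notin J$ and $u_{F\cup B}(t)=\theta$. By minimality, each $s\in B-t$ supports $t$ in $F\cup B$. The resulting link has input $\theta$ and source outside $J$, since otherwise $\mathrm{ch}(t)$ would lie in $J$.

Every member of $B$ can therefore play the role of $t$, so any two members support each other. By Lemma 4.5 they have a common choice. Each has value $\theta$, so $B$ is winning. This contradiction proves (3).

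Thus $J\neq\emptyset$. In a walk witnessing this, the last link with input below $\theta$ has output $\theta$. Its source equals its target, since it would otherwise have a negative arc to itself. Write this link as

$$e^*=(p,x^*;p,\theta),\qquad x^*<\theta .$$

**Step 2: parities.** For every local link $e=(i,x;j,y)$, there is a walk from $e^*$ to $e$ that is even if $i=p$ and odd if $i\ne p$.

If $i=p$ or $x<\theta$, a single arc suffices. Otherwise $i\ne p$ and $x=\theta$, so $i\in J$ by (3). Take a walk $e_1,\dots,e_r$ witnessing $i\in J$. There is an arc from $e^*$ to $e_1$, and a negative arc from $e_r$ to $e^*$. As there is no odd cycle, the walk $e^*,e_1,\dots,e_r$ is odd. Append the positive arc from $e_r$ to $e$.

Let $K$ be the set of local links having a walk to $e^*$. Since every closed walk is even, a walk from $e\in K$ to $e^*$ is even exactly when $e$ has source $p$.

Let $c_k$ be the least input of a link in $K$ with source $k$, or $\infty$ if there is none. Then $c_p\le x^*<\theta$. Call an open pair $s$ *critical in $A$* if $u_A(s)\ge c_{\mathrm{ch}(s)}$.

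Suppose that $F\subseteq A\subseteq M$, that $s,t\in A$ are open, and that $s$ supports $t$ in $A$. Put $j=\mathrm{ch}(t)$ and $y=u_A(t)$. Then:

- **(A)** If $j=p$ and $y\ge c_p$, or if $y>c_k$ for some $k\notin\{j,p\}$, then $s$ is critical in $A$ and $\mathrm{ch}(s)=p$.
- **(B)** If $j\ne p$, and either $y\ge c_j$ or $y>c_p$, then $s$ is critical in $A$ and $\mathrm{ch}(s)\ne p$.

Indeed, in each case the link from $s$ to $t$ has an arc to the member of $K$ that defines the threshold in question. It therefore lies in $K$, so $s$ is critical. The resulting walk to $e^*$ is even in (A) and odd in (B).

**Step 3: a candidate certificate.** Let

$$P=\{v:(v,p)\text{ is open and critical in }M\},\qquad F'=F\cup(P\times\{p\}).$$

The pair whose value is raised by $e^*$ shows that $P\ne\emptyset$.

*Claim 1. If $t$ is open and $y=u_M(t)$ satisfies the hypothesis of (A), then $\hat u_{F'}(t)=u_M(t)$.*

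Take a minimal $A$ with $F'+t\subseteq A\subseteq M$ and $u_A(t)=u_M(t)$. Any $s\in A\setminus(F'+t)$ would support $t$. By (A), it would have choice $p$ and be critical in $M$, so it would belong to $F'$. Hence $A=F'+t$, proving the claim.

*Claim 2. There is no nonempty set $B$ of open pairs with a common choice $k\neq p$ such that*

$$u_{F\cup B}(v,k)\ge\max\{c_k,\beta_{F'}(v)\}\qquad\text{for all }(v,k)\in B. \tag{4}$$

We show that such a set would be winning. Let $(v,k)\in B$, $z=u_{F\cup B}(v,k)$ and $j\ne k$, and suppose $\hat u_M(v,j)>z$. Since $z\ge\beta_F(v)$, the pair $(v,j)$ is open by (2). Its value in $M$ exceeds $c_k$, and $k\notin\{j,p\}$. Claim 1 gives $u_M(v,j)=\hat u_{F'}(v,j)\le\beta_{F'}(v)\le z$, a contradiction. This proves the claim.

Now define

$$E=\bigl\{(v,k)\text{ open}: v\notin P,\ k\ne p,\ \beta_{F'}(v)\le\max\{c_k,\hat u_F(v,k)\}\bigr\},$$

$$N=F\cup E\cup\{\text{open pairs with choice }p\}.$$

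By the definition of $E$, a pair of $B\cap E$ that is critical in $F\cup B$ satisfies the inequality in (4).

*Claim 3. No pair of $E$ is critical in $N$.*

Otherwise take a minimal $B\subseteq N\setminus F$ containing a pair $t\in E$ that is critical in $F\cup B$. Each $s\in B-t$ supports $t$. By (B), $s$ is critical in $F\cup B$ and $\mathrm{ch}(s)\ne p$, so $s\in E$. As in Step 1, every member of $B$ can play the role of $t$, and Lemma 4.5 gives a common choice. This contradicts Claim 2.

**Step 4: $(p,P,N)$ is a certificate.** Suppose it is not. We first find an open pair $t=(v,j)\notin N$, necessarily with $j\ne p$, such that $z=\hat u_N(t)$ satisfies

$$z\ge\beta_{F'}(v),\qquad z>\hat u_F(t),\qquad\text{and}\qquad\bigl(z\ge c_j\ \text{ or }\ z>c_p\bigr). \tag{5}$$

Since $N$ contains $F'$ and all open pairs with choice $p$, there are two cases.

- *$N$ is not closed for $F'$.* Then some $v$ undecided in $F'$ has a pair $t=(v,j)\notin N$ with $z\ge\beta_{F'}(v)$. This pair is open by (2), so $j\ne p$. As $t\notin E$, we have $\beta_{F'}(v)>\max\{c_j,\hat u_F(t)\}$. This gives (5).
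- *Some $v\in P$ has $\max_{j\ne p}\hat u_N(v,j)>u_{F'}(v,p)$.* Let $t=(v,j)$ attain the maximum. Then $z\ge\beta_{F'}(v)$. By Claim 1 and (2), $z>u_{F'}(v,p)=u_M(v,p)\ge\max\{c_p,\beta_F(v)\}$. So $t$ is open and (5) holds. Also $t\notin N$, because $v\in P$ and $j\ne p$.

Choose a minimal $B$ with $t\in B\subseteq(N\setminus F)+t$ and $u_{F\cup B}(t)=z$. By (5), $B\ne\{t\}$. Each $s\in B-t$ supports $t$ in $F\cup B$. By (B), $s$ is critical in $F\cup B$ and belongs to $E$.

By Claim 3, $s$ is not critical in $(F\cup B)-t\subseteq N$. Hence $t$ supports $s$ in $F\cup B$. Lemma 4.5 now gives $\mathrm{ch}(s)=j$. Applying (B) to the support of $s$ by $t$ gives $z\ge c_j$.

Thus all pairs of $B$ have choice $j\ne p$ and satisfy (4). This contradicts Claim 2. □

This completes the proof of Theorem 4.3(1).

## 6. Complexity of Languages with an Odd Cycle

A *kernel* of a digraph is a set $X$ of nodes such that a node lies in $X$ exactly when none of its in-neighbors does. Deciding whether a loopless digraph has a kernel is NP-complete [Chvátal 1973; Garey and Johnson 1979, problem GT57]. We use an odd cycle to enforce this condition at each node.

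*Proof of Theorem 4.3(2).* Let $e_h=(i_h,x_h;j_h,y_h)$, for $h=1,\dots,\ell$, form an odd cycle of $\Gamma$, with indices modulo $\ell$. Rotate it so that the arc from $e_\ell$ to $e_1$ is negative.

**Gadgets.** Let $\Pi,A,s,t$ witness $e_h$, and put $y_h^0=u_A(t)<y_h$. Given an *input atom* with predicate $b_{i_h}$ and an *output atom* with predicate $a_{j_h}$, copy the facts and rules of $\Pi$ as follows.

1. For each pair $q$ of $\Pi$, create a fresh vertex $[q]$ and replace $a(q)$ by $a_{\mathrm{ch}(q)}([q])$.
2. For $q\in A$, replace $b(q)$ by $b_{\mathrm{ch}(q)}([q])$. Replace $b(s)$ by the input atom.
3. Move each remaining decision atom and each auxiliary atom to its own fresh vertex. These vertices have all utilities equal to 0.
4. Duplicate each fact or rule whose head was $a(t)$, giving the duplicate the output atom as its head.

All rule types remain in $\Gamma$. Call a state *canonical* if every vertex $[q]$ chooses $\mathrm{ch}(q)$.

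In a canonical state, if the input has value $\xi$, the gadget offers its output the value $\mathcal{MM}(\Pi_A\cup\{b(s):\xi\})(a(t))$. This equals $y_h^0$ when $\xi=0$, and is at least $y_h$ when $\xi\ge x_h$.

**The reduction.** Let $D$ be a loopless digraph. For each node $d$, create *junction* vertices $g_1^d,\dots,g_\ell^d$. Call $b_{i_{h+1}}(g_h^d)$ the *signal* of $g_h^d$. Add fresh gadgets as follows.

- For each $d$ and $h\ge2$, add a gadget for $e_h$ from the signal of $g_{h-1}^d$ to $a_{j_h}(g_h^d)$.
- For each arc $(d',d)$, add a gadget for $e_1$ from the signal of $g_\ell^{d'}$ to $a_{j_1}(g_1^d)$.

Give $g_h^d$ a fixed alternative through the fact $a_{k_h}(g_h^d):z_h$, chosen according to the arc from $e_h$ to $e_{h+1}$.

- If the arc is positive, take any $k_h\ne j_h$ and any $z_h$ with $y_h^0<z_h<y_h$.
- If it is negative, take $k_h=i_{h+1}$ and any $z_h$ with $\max\{y_h^0,x_{h+1}\}<z_h<y_h$.

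The resulting $\Gamma$-program has size linear in $D$. Its types and constants come from a finite list that does not depend on $D$.

**Reduction to canonical states.** A junction's choice never affects its own utilities. For $h<\ell$, the influence of $g_h^d$ passes along the chain of $d$ and ends at $b_{j_\ell}(g_\ell^d)$, which occurs in no rule body. The signal of $g_\ell^d$ affects only the chains of the out-neighbors of $d$. So at a junction, the strong and Nash conditions coincide and depend only on the minimal model and the junction's choice.

A vertex $[q]$ has utility 0 for every choice other than $\mathrm{ch}(q)$. It is therefore settled in every canonical state. If it makes another choice in an equilibrium of either kind, then its utility for $\mathrm{ch}(q)$ must also be 0. Switching all such vertices to their canonical choices leaves the minimal model unchanged.

Hence either kind of equilibrium exists exactly when there is a canonical state in which all junctions make best choices.

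**Correctness.** In a canonical state, let $X$ be the set of nodes $d$ for which $g_\ell^d$ chooses $i_1$. The signal of $g_\ell^d$ is $z_\ell>x_1$ if $d\in X$, and 0 otherwise.

The unique best choice of $g_1^d$ is therefore $j_1$ if $d$ has an in-neighbor in $X$, and $k_1$ otherwise. Inductively, when junctions make best choices, the signal of $g_h^d$ is either 0 or at least $x_{h+1}$. For a positive arc, it is nonzero exactly when some incoming signal is nonzero. For a negative arc, it is nonzero exactly when all incoming signals are zero.

The number of negative arcs is odd. So $i_1$ is the best choice of $g_\ell^d$ exactly when $d$ has no in-neighbor in $X$. An equilibrium thus makes $X$ a kernel.

Conversely, given a kernel $X$, let $g_\ell^d$ choose $i_1$ if $d\in X$ and $j_\ell$ otherwise. Give the other junctions their best choices in order. The resulting canonical state is an equilibrium of both kinds.

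This proves NP-hardness. A directed triangle has no kernel, so it yields a program with neither kind of equilibrium. □

## 7. Tractable Classes of Programs

### 7.1 VIC$_2$ and Non-Amplifying Programs

In a VIC program, every link has the same source and target. With two choices, positive arcs preserve this choice and negative arcs exchange it. Every closed walk is therefore even. **The VIC$_2$ theorem is thus a special case of Theorem 4.3(1)**, which also guarantees that the state found is a Nash equilibrium.

The next class needs neither independence nor a bound on $m$. Write $\vee$ for maximum. Call $f$ *non-amplifying* if

$$f(\mu_1\vee x,\dots,\mu_r\vee x)\le f(\mu_1,\dots,\mu_r)\vee x\qquad\text{for all }\mu_1,\dots,\mu_r,x\in[0,1].$$

**Proposition 7.1.** *A program whose annotation functions are all non-amplifying has no odd cycle.*

*Proof.* Consider a link $(i,x;j,y)$ witnessed by $A,s,t$. The interpretation $\mathcal{MM}(\Pi_A)\vee x$ is a model of $\Pi_A\cup\{b(s):x\}$. Thus $u_A(t)<y\le u_A(t)\vee x$, so $y\le x$.

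Inputs therefore never increase along a walk, and they strictly decrease across a negative arc. A closed walk has no negative arc. □

Maximum, minimum, product and scaling by a factor at most 1 are non-amplifying. So is copying a value on the condition that other atoms have value 1. Hence the election rules in Section 2 of Serra et al., and the maximum model of their experiments, have equilibria for any number of parties.

The two reasons for tractability can also occur together.

**Example 2 (Two major parties and many minor ones).** Take a VIC$_m$ program and a threshold $\tau$. Suppose all rules treat values of $b_1$ and $b_2$ below $\tau$ as 0. The diffusion of these two choices is otherwise arbitrary. For $k\ge3$, suppose the rules on which $a_k$ depends are non-amplifying, and the rules with head $a_k$ return values at most $\tau$. Facts are unrestricted.

Links for choices 1 and 2 have $x\ge\tau$. The other links have $y\le\min\{x,\tau\}$, so they have no arcs to links for choices 1 and 2. Every closed walk thus stays within one of these two groups, and is even by the arguments above. □

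### 7.2 Linear Languages

A type is *linear* if $f=c+\sum_{h=1}^r\alpha_h\mu_h$, where $c\ge0$ and $\alpha_h>0$ are rational and $c+\sum_h\alpha_h\le1$. It is *mixing* if $r\ge2$ or $c>0$.

For a language $\Gamma$ of linear types, define a signed graph $G(\Gamma)$ on the predicates. Each type contributes positive arcs $\pi_h\to\pi_0$, which we call *mixing* if the type is. There are also positive arcs $a_k\to b_k$, and negative arcs $a_k\to b_j$ for $j\ne k$.

**Theorem 7.2 (Linear languages).** *Let $\Gamma$ be a finite language of linear types. Suppose some strongly connected component of $G(\Gamma)$ contains both a mixing arc and a closed walk with an odd number of negative arcs. Then existence of either kind of equilibrium is NP-complete for $\Gamma$-programs. Otherwise every $\Gamma$-program has a state that is an equilibrium of both kinds, and such a state can be found in polynomial time.*

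*Proof.* A minimal model is the unique minimizer of the sum of all atom values subject to the linear inequalities given by the facts and rules. It can be computed exactly by linear programming, even if fixpoint iteration does not terminate. In particular, both existence problems lie in NP. By Theorem 4.3, it remains to show that the stated condition holds exactly when $\Gamma$ has an odd cycle.

Suppose the condition holds. Then some odd closed walk of $G(\Gamma)$ uses a mixing arc. Remove from it the arcs entering decision predicates. Each remaining piece follows rule arcs from some $b_i$ to some $a_j$.

Instantiate each piece as a chain of rules on fresh vertices, giving all side atoms value 1. For a side decision atom, use a utility fact of value 1 and include its pair in the pattern. The chain witnesses a link $(i,x;j,\lambda x+\kappa)$ for every $x\in(0,1]$. Here $\lambda>0$, $\kappa\ge0$, and $\kappa>0$ if the piece has a mixing arc.

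Give the first piece input $\varepsilon$, and each later piece half the preceding output. The last output has a positive lower bound independent of $\varepsilon$. For small rational $\varepsilon$, the links therefore form an odd cycle. All constants in Section 6 can then be chosen rational.

Conversely, suppose $\Gamma$ has an odd cycle. Each link $(i,x;j,y)$ requires a walk of positive arcs from $b_i$ to $a_j$ in $G(\Gamma)$. Joining these walks gives an odd closed walk. As in Proposition 7.1, some link on the cycle has $y>x$. We show that its walk can be chosen to use a mixing arc.

Let $\Pi,A,s,t$ witness this link. Let $R$ be the set of predicates on positive walks from $b_i$ to $a_j$, and suppose no mixing arc has both ends in $R$. Put $I_0=\mathcal{MM}(\Pi_A)$. Define $I$ to be $I_0$ on predicates not reachable from $b_i$ by positive arcs, $I_0\vee x$ on $R$, and 1 elsewhere.

Rules with head outside $R$ are satisfied by $I$. A rule or copy rule with head in $R$ either has unchanged body values or has function $\alpha\mu$ with $\alpha\le1$, so it is satisfied too. Thus $I$ is a model of $\Pi_A\cup\{b(s):x\}$. It follows that $u_A(t)<y\le u_A(t)\vee x$, contradicting $y>x$. □

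**Example 3.** Suppose each type has a head $a_k$ and only the matching predicate $b_k$ in its body. Equilibria are then guaranteed exactly when at most two choices have rule types or no type is mixing. With three diffusing choices, one averaging type for a single choice already makes existence NP-complete. □

## 8. VIC Programs with Any Number of Choices

When a VIC$_m$ program has an odd cycle, we can still settle many of its vertices. Let $H_r=1+\frac12+\dots+\frac1r$.

**Theorem 8.1.** *Every VIC$_m$ program has a state with at least $n/H_{m-1}$ settled vertices. Such a state can be found with polynomially many minimal-model computations.*

For $m=2$ every vertex is settled, which again gives the VIC$_2$ theorem. For $m=3$ the fraction is $2/3$, and the second program of Section 2 shows that this is optimal.

*Proof.* By independence, $\hat u_S(v,k)$ depends only on the set of vertices choosing $k$, and is nondecreasing in that set. Put $\sigma(v)=\max_{k<m}\hat u_\emptyset(v,k)$.

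We maintain a state $S$, a set $L\subseteq[m-1]$ of *live* choices, and a set of *active* vertices. A live choice $k$ *covers* $v$ if $\hat u_S(v,k)\ge\sigma(v)$ and, when $v$ does not choose $m$, also $\hat u_S(v,k)\ge\hat u_S(v,m)$. We keep two invariants:

- Every vertex chooses $m$ or a live choice.
- Every active vertex is covered, and is covered by its own choice if that choice is not $m$.

Initially $L=[m-1]$, and all vertices are active and choose $m$. Repeat the following stage until $L$ is empty.

1. While an active vertex $v$ choosing $m$ has $\hat u_S(v,k)>\hat u_S(v,m)$ for some live $k$, move it to its best live choice. Record the resulting state.
2. For $k\in L$, let $D_k$ be the set of active vertices covered only by $k$. Choose $k$ with $|D_k|$ smallest. Deactivate $D_k$ and remove $k$ from $L$.
3. If $L\ne\emptyset$, move each active vertex choosing $k$ to another choice that covers it. Move the inactive vertices choosing $k$ to any live choice.

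The set of vertices choosing a live choice only grows, and the set choosing $m$ only shrinks. A vertex moved in step 1 is covered by its new choice. So the invariants persist.

Every vertex $v\in D_k$ is settled in the recorded state. A removed choice has no adopters and is worth at most $\sigma(v)$. If $v$ chooses $m$, step 1 ensures that $m$ is at least as good as every live choice, and $k$ is worth at least $\sigma(v)$. Otherwise $v$ chooses $k$, which is worth at least $\max\{\sigma(v),\hat u_S(v,m)\}$, while all other live choices are worth less than this.

Let $h$ be the largest number of settled vertices in a recorded state. The sets $D_k$ are disjoint, so the stage with $|L|=r$ deactivates at most $h/r$ vertices. The last stage deactivates all that remain. Therefore $n\le hH_{m-1}$. Each stage makes at most $2n$ moves, which gives the computational bound. □

## 9. Related Work

Serra et al. [2014] introduced the framework and proved the VIC$_2$ theorem and hardness for VIC$_3$. Their hardness result concerns the class of all VIC$_3$ programs. Theorem 4.3 classifies each language separately, including languages that treat the choices differently or let them influence one another.

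Existence with two alternatives under positive externalities goes back to Konishi, Le Breton and Weber [1997]. Anshelevich and Sekar [2014] and Apt, Simon and Wojtczak [2022] give efficient algorithms for directed coordination games with two strategies. For more strategies, the former obtain approximate equilibria and a sufficient condition on the weights, and the latter treat special graphs. Apt and Simon [2013] prove NP-completeness for obligatory product selection. In these models, payoffs depend on the choices of other players. Here the utility values also propagate recursively, and their sizes determine the boundary.

The closest precedent for the form of our theorem is due to Papadimitriou and Yannakakis [1997]. They show that a Datalog program with negation is structurally total exactly when its graph has no cycle with an odd number of negative edges. The use of parity, which goes back to Richardson's [1953] theorem on kernels, and the idea of varying rule instances both come from this line of work. A test on predicates alone cannot separate the two programs of Section 2. Our criterion places the signs on a graph of values, and our algorithm works without access to that graph.

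Three further ideas have earlier sources. The closure of Section 5 is modeled on the upper estimates of well-founded semantics [Van Gelder, Ross and Schlipf 1991], and safe extensions resemble the autarkies of Monien and Speckenmeyer [1985]. Non-amplifying functions are relatives of Knuth's [1977] superior functions. Counting uniquely covered vertices in Section 8 is inspired by the logarithmic bound for unique coverage of Demaine et al. [2008].

## 10. Conclusion

For ground cGAPs in which only the choice rule derives decisions, a language guarantees equilibria exactly when it has no odd cycle. One algorithm handles all such languages with polynomially many minimal-model computations, and existence is NP-hard for all others. VIC$_2$ programs form one case of this classification.

Several questions remain. We give an effective test for odd cycles for finite linear languages, but not for arbitrary annotation functions. Our hardness proof uses unrestricted directed networks, so undirected networks may admit further tractable cases. We also do not know whether the fraction in Theorem 8.1 is optimal for $m\ge4$, or whether it can be replaced by a constant.
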